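# Adaptive gradient methods without a stopping criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimality proofs for adaptive finite element methods with iterative solvers require the solver error to be a small multiple of the estimator before the mesh is refined. We show that this test can be dropped. Under the usual axioms of adaptivity, one step of a uniformly contractive solver per mesh attains any achievable rate $s$ with respect to the cumulative number of elements, provided the Dörfler parameter is below a threshold depending on $s$ and on the solver. The same holds with an arbitrary stopping parameter, and when a small fixed fraction of the elements is marked. For fixed constants in the hypotheses, the threshold is of order $1/(s\kappa)$ for the gradient method and $1/(s\sqrt\kappa)$ for the accelerated gradient method, where $\kappa$ is the condition number. Both orders are sharp.

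**Contents.** 1 Introduction · 2 Notation · 3 Adaptive iteration · 4 Gradient method · 5 Accelerated gradient method · 6 Lower bounds

## 1 Introduction

Let $f$ be a smooth, strongly convex functional on a Hilbert space $X$, with minimizer $x^*$ and condition number $\kappa$. A typical example is the energy of an elliptic equation. The manuscript [1] runs the gradient method (**GM**) and its accelerated version (**AGM**) [2] while the finite element spaces $X_0\subset X_1\subset\cdots$ are being built. With $P_k$ the orthogonal projector onto $X_k$, a step of GM is

$$x_k=x_{k-1}-tP_k\nabla f(x_{k-1}).$$

After each step, a test decides whether to refine the space. Linear convergence holds for every value of the parameter in this test [1, Theorem 1]. The bound on $\sum_k\dim X_k$ requires a strict test, which postpones refinement until the discrete problem is nearly solved [1, Theorem 2].

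The same requirement runs through the theory of adaptive finite element methods (AFEM) with inexact solvers [3, 4, 5, 6, 7, 8], including recent work [9, 10]. Typically one iterates until

$$\|x_k-x_{k-1}\|\le\lambda\,\eta_k,\tag{1}$$

where $\eta_k$ is the estimator, and optimal rates are proved for small $\lambda$. The smoothed AFEM analysed in [11] solves accurately only on some levels, but also needs a small $\lambda$. The extension to all Dörfler parameters $\theta<1$ in [12] is formulated for exact solves. With one solver step per mesh, convergence is known [13, 5], but to our knowledge optimality is not. Yet the experiments in [5] show optimal rates even for $\lambda=1$.

We ask what rate is obtained if the test is removed and the space is refined after every step. The answer depends on how fast the mesh is allowed to grow. Suppose that the largest indicators are marked, that they carry a fixed share of the estimator, and that they make up at most a fraction $\phi$ of the elements. Dörfler marking has this property with $\phi=\theta$. Under the hypotheses of Section 2 we prove the following.

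- For a solver that contracts the energy by a factor $q$, every achievable rate $s<c(1-q)/\phi$ is attained with respect to the cumulative cost, with no test or with any $\lambda$ in (1) (Theorems 2 and 4). For GM the limit is $c/(\phi\kappa)$. Norm-contractive solvers are covered with a different limit.
- For AGM, with the momentum carried from mesh to mesh, the limit is $c/(\phi\sqrt\kappa)$ (Theorem 5).
- The limits for GM and AGM are sharp up to the constant. For general contractive solvers a limit persists under the test (1) with $\lambda=1$ (Theorem 6).
- In the whole classical range of $\theta$, a fixed number of contractive steps per mesh suffices. This number depends on $\theta$, $s$ and the solver (Theorem 3).

The constant $c$ depends on the constants in the hypotheses, so it is independent of $\kappa$ only when these are. For linear elements and a quasi-linear model problem, one threshold on $\theta$ gives all achievable rates (Corollary 1).

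On uniformly refined meshes, the balance between solver contraction and mesh growth is the classical principle of nested iteration [14]. The new difficulty is that an inaccurate iterate marks the wrong elements. We allow this and count how often it happens. While the error is halved, the number of steps that mark too many elements is bounded independently of the marking parameters. Each such step costs only a factor $1+O(\phi)$. The remaining steps are handled by Stevenson's comparison argument [3].

## 2 Notation

In place of the abstract hypotheses of [1], we use the axioms of adaptivity [4, 8].

Let $\mathbb T$ be a family of finite partitions obtained from $\mathcal T_0$ by subdividing elements. We write $\mathcal T'\ge\mathcal T$ if $\mathcal T'$ refines $\mathcal T$. Then $\#(\mathcal T\setminus\mathcal T')\le\#\mathcal T'-\#\mathcal T$. The mesh $\mathbf{REF}(\mathcal T,\mathcal M)\in\mathbb T$ subdivides at least the elements of $\mathcal M$, and $\mathbf{REF}(\mathcal T,\emptyset)=\mathcal T$. We assume that any $\mathcal T,\mathcal S\in\mathbb T$ have a common refinement with at most $\#\mathcal T+\#\mathcal S$ elements, and that every sequence $\mathcal T_{k+1}=\mathbf{REF}(\mathcal T_k,\mathcal M_k)$ satisfies

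$$\#\mathcal T_k\le n_k:=\#\mathcal T_0+C_{\rm cl}\sum_{j<k}\#\mathcal M_j.\tag{2}$$

Newest vertex bisection with an admissible initial labelling has these properties, see [4].

Each mesh carries a finite-dimensional subspace $X_{\mathcal T}$ of $(X,\|\cdot\|)$, increasing under refinement, and a discrete solution $x^*_{\mathcal T}\in X_{\mathcal T}$. For $v\in X_{\mathcal T}$ and $\mathcal U\subset\mathcal T$, the indicators $\eta_{\mathcal T}(v,T)\ge0$ define

$$\eta_{\mathcal T}(v,\mathcal U)^2:=\sum_{T\in\mathcal U}\eta_{\mathcal T}(v,T)^2,\qquad \eta^*_{\mathcal T}(\mathcal U):=\eta_{\mathcal T}(x^*_{\mathcal T},\mathcal U),\qquad \eta^*_{\mathcal T}:=\eta^*_{\mathcal T}(\mathcal T).$$

For all $\mathcal T'\ge\mathcal T$, $\mathcal U\subset\mathcal T\cap\mathcal T'$, $v\in X_{\mathcal T}$, $v'\in X_{\mathcal T'}$, and all chains $\mathcal S_0\le\dots\le\mathcal S_n$, we assume

$$|\eta_{\mathcal T'}(v',\mathcal U)-\eta_{\mathcal T}(v,\mathcal U)|\le C_{\rm stab}\|v'-v\|,\tag{H1}$$

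$$\eta_{\mathcal T'}(v,\mathcal T'\setminus\mathcal T)^2\le q_{\rm red}\,\eta_{\mathcal T}(v,\mathcal T\setminus\mathcal T')^2,\tag{H2}$$

$$\|x^*-x^*_{\mathcal T}\|\le C_{\rm rel}\,\eta^*_{\mathcal T},\qquad\|x^*_{\mathcal T'}-x^*_{\mathcal T}\|\le C_{\rm rel}\,\eta^*_{\mathcal T}(\mathcal T\setminus\mathcal T'),\tag{H3}$$

$$\sum_{i=1}^n\|x^*_{\mathcal S_i}-x^*_{\mathcal S_{i-1}}\|^2\le C_{\rm qo}^2\,n^{1-\delta}(\eta^*_{\mathcal S_0})^2.\tag{H4}$$

Here $0\le q_{\rm red}<1$ and $0<\delta\le1$, and we put $r:=2/\delta$. Hypothesis (H4) is the weak quasi-orthogonality of [15]. For strongly convex minimization it holds with $\delta=1$, see Section 4. No functional is needed before that section. We call the constants in (2) and (H1)–(H4) *structural*.

From (H1) and (H2) we get

$$\eta^*_{\mathcal T'}\le\Big((\eta^*_{\mathcal T})^2-(1-q_{\rm red})\,\eta^*_{\mathcal T}(\mathcal T\setminus\mathcal T')^2\Big)^{1/2}+C_{\rm stab}\|x^*_{\mathcal T'}-x^*_{\mathcal T}\|.\tag{3}$$

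In particular $\eta^*_{\mathcal T'}\le C_{\rm mon}\eta^*_{\mathcal T}$ with $C_{\rm mon}:=1+C_{\rm stab}C_{\rm rel}$.

Best approximation is measured by

$$N(\varepsilon):=\inf\{\#\mathcal T\mid\mathcal T\in\mathbb T,\ \eta^*_{\mathcal T}\le\varepsilon\},\qquad\alpha(s):=\sup_{\varepsilon>0}\ \varepsilon\,(N(\varepsilon)-\#\mathcal T_0)^s.$$

The rate $s>0$ is *achievable* if $\alpha(s)<\infty$. It refers to the norm, so it corresponds to the rate $2s$ for the energy.

Let $\tau_*:=(1+C_{\rm stab}^2C_{\rm rel}^2)^{-1/2}$. The classical range of the Dörfler parameter is $\theta<\tau_*^2$. We recall the comparison lemma of [3, 4].

**Lemma 1.** *Let $0<\tau<\tau_*$ and $c_\tau:=(1-\tau/\tau_*)/C_{\rm mon}$. Every $\mathcal T$ with $\eta^*_{\mathcal T}>0$ has a subset $\mathcal R$ with*

$$\eta^*_{\mathcal T}(\mathcal R)\ge\tau\eta^*_{\mathcal T},\qquad\#\mathcal R\le N(c_\tau\eta^*_{\mathcal T}).$$

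*Proof.* We may assume that $N(c_\tau\eta^*_{\mathcal T})$ is finite. Let $\mathcal S$ attain it, let $\mathcal T'$ be the common refinement of $\mathcal T$ and $\mathcal S$, and put $\mathcal R:=\mathcal T\setminus\mathcal T'$. Then $\#\mathcal R\le\#\mathcal S$ and $\eta^*_{\mathcal T'}\le(1-\tau/\tau_*)\eta^*_{\mathcal T}$. By (H1) and (H3),

$$\eta^*_{\mathcal T}(\mathcal T\cap\mathcal T')\le\eta^*_{\mathcal T'}+C_{\rm stab}C_{\rm rel}\,\eta^*_{\mathcal T}(\mathcal R).$$

The triangle inequality in $\mathbb R^2$ gives $\eta^*_{\mathcal T}\le\eta^*_{\mathcal T'}+\eta^*_{\mathcal T}(\mathcal R)/\tau_*$, and the claim follows. □

## 3 Adaptive iteration

We replace the subscript $\mathcal T_k$ by $k$, and write $\eta_k(\mathcal U):=\eta_{\mathcal T_k}(x_k,\mathcal U)$ and $\eta_k:=\eta_k(\mathcal T_k)$ for the computed estimator. A set is *greedy* if no indicator outside it exceeds an indicator inside it.

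---

**Algorithm 1: Adaptive iteration**

Inputs: $\mathcal T_0$, $x_0\in X_0$, $0<\theta\le\phi\le1$. Set $k=0$.

1. Either *wait*, that is, set $\mathcal M_k=\emptyset$, or choose a greedy set $\mathcal M_k\subset\mathcal T_k$ with
$$\eta_k(\mathcal M_k)^2\ge\theta\eta_k^2,\qquad\#\mathcal M_k\le\phi\,\#\mathcal T_k+1.\tag{M}$$
2. Set $\mathcal T_{k+1}=\mathbf{REF}(\mathcal T_k,\mathcal M_k)$.
3. Compute $x_{k+1}\in X_{k+1}$ by one solver step.
4. Repeat with $k+1$ in place of $k$.

---

The $\lceil\theta\,\#\mathcal T_k\rceil$ largest indicators always satisfy (M). Hence the following strategies are included:

- *Dörfler marking*, which takes a smallest greedy set satisfying the first inequality in (M). Here $\phi=\theta$.
- Marking the $\lceil\phi\,\#\mathcal T_k\rceil$ largest indicators. Here $\theta=\phi$.
- Dörfler marking with any parameter $\theta'\le1$, cut off at $\lceil\phi\,\#\mathcal T_k\rceil$ elements. Here $\theta=\min\{\theta',\phi\}$.

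The algorithm is never obliged to wait. We only exclude waiting on a problem that is already solved: for some $\Lambda\ge0$, every waiting step $k\ge1$ satisfies

$$\eta_k\le\Lambda\big(\|x_k-x_k^*\|+\|x_{k-1}-x_k^*\|\big).\tag{W}$$

If the algorithm never waits, we take $\Lambda=0$. If it waits whenever (1) fails, (W) holds with $\Lambda=1/\lambda$.

The solver enters through one hypothesis. There are numbers $a_k\ge\|x_k-x_k^*\|$ and $\sigma\ge0$ such that, with $e_k:=\eta_k^*+a_k$,

$$\sum_{j\in J}a_j^2\le\sigma^2(\#J)^{1-\delta}e_k^2\qquad\text{for all $k$ and all finite nonempty }J\subset\{k+1,k+2,\dots\}.\tag{S}$$

It is verified in Lemmas 5, 6 and 8. We assume (W) throughout, and (S) up to the end of the proof of Theorem 3. Note that

$$\|x^*-x_k\|+\eta_k\le(1+C_{\rm rel}+C_{\rm stab})e_k,\qquad e_j\le(C_{\rm mon}+\sigma)e_k\quad(j\ge k).\tag{4}$$

Put $d_j:=\|x_j^*-x_{j-1}^*\|$. For $J$ as in (S), apply (H4) to the chain formed by $\mathcal T_k$ and the pairs $\mathcal T_{j-1},\mathcal T_j$ with $j\in J$. This gives

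$$\sum_{j\in J}d_j^2\le2C_{\rm qo}^2(\#J)^{1-\delta}e_k^2.\tag{5}$$

**Lemma 2.** *Let $e_k>0$, $\epsilon>0$, $0<\tau\le1$, and $C_D:=2C_{\rm mon}(1+C_{\rm stab}C_{\rm qo})/(1-q_{\rm red})$.*

*(a) At most $(\sigma/\epsilon)^r$ indices $j>k$ satisfy $a_j>\epsilon e_k$.*

*(b) At most $(2C_{\rm qo}/\epsilon)^r$ indices $j>k$ satisfy $d_j>\epsilon e_k$.*

*(c) At most $(C_D/(\tau^2\epsilon))^r$ indices $j\ge k$ satisfy both $\eta_j^*>\epsilon e_k$ and $\eta_j^*(\mathcal M_j)\ge\tau\eta_j^*$.*

*Proof.* For $n$ indices as in (a), hypothesis (S) gives $n\epsilon^2\le\sigma^2n^{1-\delta}$. Part (b) follows from (5) in the same way.

Let $j_1<\dots<j_n$ be as in (c), and put $\rho:=(1-(1-q_{\rm red})\tau^2)^{1/2}$. Since $\mathcal M_{j_i}\subset\mathcal T_{j_i}\setminus\mathcal T_{j_{i+1}}$, inequality (3) yields

$$\eta^*_{j_{i+1}}\le\rho\,\eta^*_{j_i}+C_{\rm stab}\|x^*_{j_{i+1}}-x^*_{j_i}\|.$$

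We take Euclidean norms over $i$ and apply (H4) to this subsequence:

$$(1-\rho)\sqrt n\,\epsilon e_k\le(1-\rho)\Big(\sum_{i=1}^n(\eta_{j_i}^*)^2\Big)^{1/2}\le(1+C_{\rm stab}C_{\rm qo})\,n^{(1-\delta)/2}\eta^*_{j_1}.$$

It remains to use $\eta^*_{j_1}\le C_{\rm mon}e_k$ and $1-\rho\ge(1-q_{\rm red})\tau^2/2$. □

Let $K\ge2$ and $e_k>0$. The *$K$-stage* starting at $k$ is $\{k,\dots,k'-1\}$, where $k'\le\infty$ is the first index after $k$ with $e_{k'}\le e_k/K$. Put $\bar C:=1+C_{\rm stab}$. For $0<\xi\le1$, an index $j$ of the stage is *$\xi$-accurate* if $a_j\le\xi e_k/(2K\bar C)$. Since $e_j>e_k/K$, such an index satisfies, by (H1),

$$\eta_j^*>\frac{e_k}{2K},\qquad|\eta_j(\mathcal U)-\eta_j^*(\mathcal U)|\le\xi\eta_j^*\quad\text{for all }\mathcal U\subset\mathcal T_j.\tag{6}$$

By Lemma 2(a),

$$\#\{j>k\text{ in the stage}\mid j\text{ is not $\xi$-accurate}\}\le(2K\bar C\sigma/\xi)^r.\tag{7}$$

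**Lemma 3.** *Every $K$-stage has at most $G:=C(1+\sigma^r)$ indices, where $C$ depends only on $K$, $\theta$, $\Lambda$ and the structural constants.*

*Proof.* Take $\xi=\sqrt\theta/4$. By (7), it suffices to count the $\xi$-accurate indices $j>k$.

If the algorithm waits at such an index, then (6) and (W) give

$$\frac{3e_k}{8K}<\eta_j\le\Lambda(a_j+a_{j-1}+d_j).$$

Thus $\Lambda>0$, and one of $a_j,a_{j-1},d_j$ exceeds $e_k/(8K\Lambda)$. Apart from $j=k+1$, these indices are counted by Lemma 2(a) and (b).

If it does not wait, then (M) and (6) give

$$\eta_j^*(\mathcal M_j)\ge\big(\sqrt\theta(1-\xi)-\xi\big)\eta_j^*\ge\tfrac12\sqrt\theta\,\eta_j^*.$$

These indices are counted by Lemma 2(c) with $\epsilon=1/(2K)$. □

For $0<\varepsilon<e_0$, let $k(\varepsilon)$ be the first index with $e_k\le\varepsilon$. For contractive solvers, the linear convergence in the next theorem is known [5, 8].

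**Theorem 1.** *With $G$ from Lemma 3 for $K=2$, we have for all $k,n\ge0$*

$$e_{k+n}\le(C_{\rm mon}+\sigma)\,2^{-\lfloor n/G\rfloor}e_k,\qquad k(\varepsilon)\le G\lceil\log_2(e_0/\varepsilon)\rceil.$$

*Proof.* Each stage halves $e_k$ within $G$ steps. Concatenate stages and use (4), which also shows that $e_k$ stays zero once it vanishes. □

We say that the algorithm is *optimal up to the rate $s_0$* if there are $c,C>0$ with

$$\sum_{k=0}^{k(\varepsilon)}\#\mathcal T_k\le C\sum_{0\le j\le\log_2(e_0/\varepsilon)}2^{j/s_0}N(c\,2^j\varepsilon)\qquad(0<\varepsilon<e_0).\tag{8}$$

This implies the usual complexity estimate: for all $s<s_0$ and all $n$ with $e_n>0$,

$$\sum_{k=0}^n\#\mathcal T_k\le C_s\big(\#\mathcal T_0\,e_0^{1/s}+\alpha(s)^{1/s}\big)\,e_n^{-1/s}.\tag{9}$$

To see this, take $\varepsilon=e_n/(2C_{\rm mon}+2\sigma)$. By (4), $\varepsilon<e_0$ and $k(\varepsilon)>n$. Insert $N(\epsilon)\le\#\mathcal T_0+(\alpha(s)/\epsilon)^{1/s}$ in (8) and sum the two geometric series.

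**Lemma 4.** *Let $K\ge2$ be a power of two and $c>0$. Call an index $j$ of the $K$-stage starting at $k$ costly if $\#\mathcal M_j>N(ce_k)$. If every $K$-stage has at most $B$ costly indices and*

$$(1+C_{\rm cl}\phi)^B\le\Gamma:=K^{1/s_0},$$

*then (8) holds, with $C$ depending only on $C_{\rm cl}$, $G$ and $\Gamma$.*

*Proof.* Let $0=k_0<k_1<\cdots$ be the starting points of consecutive stages, and let $m$ be the first index with $e_{k_m}\le\varepsilon$. For $i<m$ put $N_i:=N(ce_{k_i})\ge\#\mathcal T_0$.

Let $j$ belong to stage $i$. By (2) and (M),

$$n_{j+1}\le\begin{cases}(1+C_{\rm cl}\phi)\,n_j+C_{\rm cl}&\text{if $j$ is costly,}\\ n_j+C_{\rm cl}N_i&\text{otherwise.}\end{cases}$$

Hence $n_{k_{i+1}}\le\Gamma(n_{k_i}+C_{\rm cl}GN_i)$. Since $n_0\le N_0$, induction gives

$$n_{k_i}\le(1+C_{\rm cl}G)\sum_{l<i}\Gamma^{i-l}N_l\qquad(1\le i\le m).$$

As $k(\varepsilon)\le k_m$ and $n_k$ is nondecreasing,

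$$\sum_{k=0}^{k(\varepsilon)}\#\mathcal T_k\le(G+1)\sum_{i=1}^mn_{k_i}\le(G+1)(1+C_{\rm cl}G)\frac{\Gamma^2}{\Gamma-1}\sum_{j=0}^{m-1}\Gamma^jN_{m-1-j}.$$

Finally $e_0\ge e_{k_{m-1-j}}>K^j\varepsilon$, so $N_{m-1-j}\le N(cK^j\varepsilon)$. Since $K$ is a power of two, the numbers $\Gamma^jN(cK^j\varepsilon)$ are distinct terms of the sum in (8). □

**Theorem 2.** *There is $c_0>0$, depending only on the structural constants, such that Algorithm 1 with (W) and (S) is optimal up to the rate $s_0$ whenever*

$$\phi\,s_0\,(1+\sigma^r)\le c_0.\tag{10}$$

*In (8), $c$ depends only on the structural constants, and $C$ depends in addition on $\theta$, $\Lambda$, $\sigma$ and $s_0$.*

**Remark 1.** Condition (10) involves no stopping parameter. Exact solves correspond to $\sigma=0$. Even in that case, we know of no earlier optimality proof for marking a fixed fraction of the elements.

*Proof.* Take $K=2$, $\tau=\tau_*/2$, $\xi=\tau/4$ and $c=c_\tau/4$. Let $j$ be a costly and $\xi$-accurate index of the stage starting at $k$, and let $\mathcal R\subset\mathcal T_j$ be given by Lemma 1. By (6),

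$$\#\mathcal R\le N(c_\tau\eta_j^*)\le N(ce_k)<\#\mathcal M_j.$$

Since $\mathcal M_j$ is greedy, $\eta_j(\mathcal M_j)\ge\eta_j(\mathcal R)$. Two applications of (6) give

$$\eta_j^*(\mathcal M_j)\ge\eta_j^*(\mathcal R)-2\xi\eta_j^*\ge\tfrac12\tau\eta_j^*.$$

Thus $\mathcal M_j$ carries a share of the exact estimator that does not depend on $\theta$ or $\phi$. Lemma 2(c) with $\epsilon=1/4$ bounds the number of these indices. Adding $j=k$ and the indices in (7), the stage has at most

$$B:=1+(16\bar C\sigma/\tau)^r+(16C_D/\tau^2)^r\le C_0(1+\sigma^r)$$

costly indices, where $C_0$ is determined by the structural constants.

Put $c_0:=\ln2/(C_{\rm cl}C_0)$. Then (10) implies $(1+C_{\rm cl}\phi)^B\le\exp(C_{\rm cl}\phi B)\le2^{1/s_0}$, and Lemma 4 applies. □

One can also keep the classical range of $\theta$ and use a stronger solver step.

**Theorem 3.** *Let $s_0>0$, and use Dörfler marking with $\theta<\tau_*^2$. There is $\sigma_0>0$, depending only on $s_0$, $\theta$ and the structural constants, such that Algorithm 1 with (W) and (S) is optimal up to the rate $s_0$ whenever $\sigma<\sigma_0$.*

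*Proof.* Take $\tau=(\sqrt\theta+\tau_*)/2$, $\xi=(\tau-\sqrt\theta)/2$, and a power of two $K\ge\max\{2,(1+C_{\rm cl})^{s_0}\}$. Put $c=c_\tau/(2K)$ and $\sigma_0=\xi/(2K\bar C)$.

By (7), every index $j>k$ of the stage starting at $k$ is $\xi$-accurate. For $\mathcal R\subset\mathcal T_j$ from Lemma 1, (6) gives

$$\eta_j(\mathcal R)\ge\frac{\tau-\xi}{1+\xi}\,\eta_j\ge\sqrt\theta\,\eta_j.$$

By minimality, $\#\mathcal M_j\le\#\mathcal R\le N(ce_k)$. Hence Lemma 4 applies with $B=1$. □

**Lemma 5.** *Suppose that $\|x_k-x_k^*\|\le q\|x_{k-1}-x_k^*\|$ for all $k\ge1$, with $0\le q<1$. Then (S) holds with $a_k=\|x_k-x_k^*\|$ and $\sigma=(1+2C_{\rm qo})\,q/(1-q)$.*

*Proof.* From $a_j\le q(a_{j-1}+d_j)$ we obtain

$$a_j\le q^{j-k}a_k+\sum_{i=0}^{j-k-1}q^{i+1}d_{j-i}.$$

Take Euclidean norms over $j\in J$. For each $i$, apply (5) to the set $\{j-i\mid j\in J,\ j-i>k\}$, and sum over $i$. □

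If $m$ such steps are combined into one, $q$ becomes $q^m$. Theorem 3 therefore applies with a fixed number of steps per mesh.

## 4 Gradient method

From now on $x^*$ and $x^*_{\mathcal T}$ minimize a differentiable functional $f$ over $X$ and $X_{\mathcal T}$. We assume

$$C_f^{-1}\|v-w\|^2\le f(v)-f(w)-f'(w)(v-w)\le C_f\|v-w\|^2\qquad(v,w\in X),\tag{11}$$

and count $C_f$ among the structural constants. For $v\in X_{\mathcal T}$ this gives $\|v-x^*_{\mathcal T}\|^2\le C_f(f(v)-f(x^*_{\mathcal T}))$. By telescoping and (H3), hypothesis (H4) holds with $\delta=1$ and $C_{\rm qo}=C_fC_{\rm rel}$. We therefore take $r=2$.

Put $C_E:=1+C_fC_{\rm rel}$. If $a_k^2\ge C_f(f(x_k)-f(x_k^*))$, then $a_k\ge\|x_k-x_k^*\|$ and

$$C_f\big(f(x_k)-f(x^*)\big)\le a_k^2+C_f\big(f(x_k^*)-f(x^*)\big)\le C_E^2e_k^2.\tag{12}$$

The solver may use its own inner product $\langle\cdot,\cdot\rangle$, with norm $|\cdot|$. It defines $\nabla f$ and the orthogonal projectors $P_k$. In this inner product, let $f$ be $\mu$-strongly convex with $L$-Lipschitz gradient, and put $\kappa:=L/\mu$. For a quadratic $f$ one can take the energy norm for $\|\cdot\|$. Then $C_f=2$, and $\kappa$ measures the quality of the preconditioner $\langle\cdot,\cdot\rangle$.

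---

**Algorithm 2: Adaptive GM**

Inputs: those of Algorithm 1, and $0\le\nu<1$. Run Algorithm 1 with the following solver step for $k\ge1$.

1. Find $g_k\in X_k$ with $|g_k-P_k\nabla f(x_{k-1})|\le\nu\,|P_k\nabla f(x_{k-1})|$.
2. Set $x_k=x_{k-1}-g_k/L$.

---

**Lemma 6.** *Suppose that, for some $0\le q<1$ and all $k\ge1$,*

$$f(x_k)-f(x_k^*)\le q\big(f(x_{k-1})-f(x_k^*)\big).\tag{13}$$

*Then (S) holds with $a_k^2=C_f(f(x_k)-f(x_k^*))$ and $\sigma^2=C_E^2\,q/(1-q)$. Algorithm 2 satisfies (13) with $1-q=(1-\nu^2)/\kappa$.*

*Proof.* Inequality (13) is equivalent to $a_k^2\le C_f\frac q{1-q}(f(x_{k-1})-f(x_k))$. Summation and (12) give (S).

For Algorithm 2, let $g:=P_k\nabla f(x_{k-1})$. Smoothness gives

$$f(x_{k-1})-f(x_k)\ge\frac{2\langle g,g_k\rangle-|g_k|^2}{2L}=\frac{|g|^2-|g-g_k|^2}{2L}\ge\frac{1-\nu^2}{2L}|g|^2.$$

Strong convexity on $X_k$ gives $|g|^2\ge2\mu(f(x_{k-1})-f(x_k^*))$, and (13) follows. □

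**Theorem 4.** *Assume (11), and let $c_1:=c_0/C_E^2$. With any solver satisfying (13), Algorithm 1 is optimal up to the rate $c_1(1-q)/\phi$. In particular, Algorithm 2 is optimal up to the rate*

$$s_0=\frac{c_1(1-\nu^2)}{\phi\,\kappa}.$$

*Proof.* By Lemma 6, $1+\sigma^2\le C_E^2/(1-q)$. Apply Theorem 2. □

**Remark 2.** Under our hypotheses and with the marking (M), this also covers [1, Algorithm 1] for every value of its parameter, which we call $\lambda'$. Let the step sizes lie in $[\underline t,\bar t]$, as assumed there. The line search gives (13) with $q=1-\mu\underline t$. The method waits if

$$\eta_k^2\le q'\,\eta_{\mathcal T_k}(x_{k-1},\mathcal T_k)^2+\lambda't_k\big(f(x_{k-1})-f(x_k)\big),$$

where $q'<1$. By (H1) and (11), this implies

$$(1-\sqrt{q'})\,\eta_k\le C_{\rm stab}\|x_k-x_{k-1}\|+(\lambda'\bar tC_f)^{1/2}\|x_{k-1}-x_k^*\|,$$

and hence (W). That method marks with the indicators of $x_{k-1}$. We therefore take $a_k^2=C_f(f(x_{k-1})-f(x_k^*))$, with $x_{-1}=x_0$. Then (6) holds for the indicators of both iterates, and (S) holds with $\sigma^2=C_E^2/(1-q)$. The proof of Theorem 2 is unchanged.

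As an example, let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz polyhedron. Take $X=H_0^1(\Omega)$, $\|v\|=|v|=\|\nabla v\|_{L^2}$, and

$$f(v)=\int_\Omega\Psi(\nabla v)-Fv,\qquad0\ne F\in L^2(\Omega),$$

where $\Psi$ is radial and $\mu$-strongly convex with $L$-Lipschitz gradient. Use linear elements, newest vertex bisection, and

$$\eta_{\mathcal T}(v,T)^2=|T|^{2/d}\|F\|_{L^2(T)}^2+|T|^{1/d}\big\|[\nabla\Psi(\nabla v)\cdot n]\big\|_{L^2(\partial T\cap\Omega)}^2.$$

Then (H1)–(H3) hold with constants independent of $F$ [16, 5].

**Corollary 1.** *For this problem there is $\theta_0>0$, depending only on $\mathcal T_0$, $\mu$, $L$ and $\nu$, with the following property. Algorithm 2 with Dörfler parameter $\theta\le\theta_0$ and one step per mesh satisfies (9) for every achievable rate $s$.*

*Proof.* Let $\gamma=2d/(d+2)$. Hölder's inequality, first on each element and then for the sum, gives

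$$\int_\Omega|F|^\gamma\le\sum_{T\in\mathcal T}\big(|T|^{1/d}\|F\|_{L^2(T)}\big)^\gamma\le(\eta_{\mathcal T}^*)^\gamma(\#\mathcal T)^{\gamma/d}.$$

Thus every achievable rate is at most $1/d$. Choose $\theta_0$ so that $s_0\ge1$ in Theorem 4. □

One cycle of a uniformly contractive local multigrid method for the Laplacian, started from zero, provides $g_k$ at linear cost [17]. Marking also has linear cost [18]. Up to quadrature, (9) then bounds the number of operations. The three nested loops of [7], for refinement, linearization and linear algebra, are replaced by a single loop.

## 5 Accelerated gradient method

---

**Algorithm 3: Adaptive AGM**

Inputs: those of Algorithm 1. Set $\omega=\kappa^{-1/2}$, $\beta=(1-\omega)/(1+\omega)$ and $x_{-1}=x_0$. Run Algorithm 1 with the following solver step for $k\ge1$.

1. Set $y_k=x_{k-1}+\beta(x_{k-1}-x_{k-2})$.
2. Set $x_k=y_k-P_k\nabla f(y_k)/L$.

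---

A single step need not be a contraction, so we verify (S) directly. Define

$$w_k:=\frac L2|x_k-x_{k-1}|^2,\qquad E_k:=f(x_k)-f(x^*)+w_k,$$

$$z_k:=x_{k-1}+\frac{x_k-x_{k-1}}\omega,\qquad V_k(u):=f(x_k)-f(u)+\frac\mu2|z_k-u|^2.$$

The next estimates are the standard ones for Nesterov's method, compare [2]. What matters here is that $u$ need not be a minimizer.

**Lemma 7.** *For all $k\ge1$ and $u\in X_k$,*

$$E_k\le E_{k-1}-\omega w_{k-1},\qquad V_k(u)\le(1-\omega)V_{k-1}(u).$$

*Proof.* Let $g:=P_k\nabla f(y_k)$. For $v\in X_k$, smoothness and strong convexity give

$$f(x_k)\le f(v)+\langle g,y_k-v\rangle-\frac{|g|^2}{2L}-\frac\mu2|y_k-v|^2.\tag{14}$$

For $v=x_{k-1}$, the two terms containing $g$ add up to $\beta^2w_{k-1}-w_k$. Since $1-\beta^2\ge\omega$, the first estimate follows.

Put $\bar z:=(1-\omega)z_{k-1}+\omega y_k$. The identity $(1+\omega)y_k=x_{k-1}+\omega z_{k-1}$ gives

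$$\omega\bar z=y_k-(1-\omega)x_{k-1},\qquad z_k=\bar z-\frac g{L\omega}.$$

Add (14) for $v=x_{k-1}$ and $v=u$ with weights $1-\omega$ and $\omega$. Using $\mu=L\omega^2$, we obtain

$$\begin{aligned}f(x_k)-(1-\omega)f(x_{k-1})-\omega f(u)&\le\omega\langle g,\bar z-u\rangle-\frac{|g|^2}{2L}-\frac{\mu\omega}2|y_k-u|^2\\&=\frac\mu2\Big(|\bar z-u|^2-|z_k-u|^2-\omega|y_k-u|^2\Big).\end{aligned}$$

Conclude with $|\bar z-u|^2\le(1-\omega)|z_{k-1}-u|^2+\omega|y_k-u|^2$. □

**Lemma 8.** *Let $b_k:=f(x_k)-f(x_k^*)+w_k$. Algorithm 3 satisfies (S) with $a_k^2=C_fb_k$ and $\sigma^2=8C_E^2\sqrt\kappa$.*

*Proof.* Since $z_j=x_j+(\omega^{-1}-1)(x_j-x_{j-1})$, we have

$$\frac\mu2|z_j-x_j^*|^2\le\mu|x_j-x_j^*|^2+L|x_j-x_{j-1}|^2\le2b_j.$$

Hence $V_j(x_j^*)\le3b_j$. The point $x_j^*$ belongs to all later spaces, so Lemma 7 can be iterated with this fixed $u$. For $n:=\lceil2/\omega\rceil\le3/\omega$ we get

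$$f(x_{j+n})-f(x_j^*)\le3(1-\omega)^nb_j\le\tfrac12b_j.$$

By the definitions of $b_j$ and $E_j$, this implies

$$\tfrac12b_j\le E_j-E_{j+n}+w_{j+n}.$$

By Lemma 7, the nonnegative sequence $E_j$ is nonincreasing and $\sum_{j\ge k}w_j\le E_k/\omega$. Therefore

$$\sum_{j\ge k}b_j\le2(n+\omega^{-1})E_k\le8\sqrt\kappa\,E_k.$$

Finally, $C_fE_k=a_k^2+C_f(f(x_k^*)-f(x^*))\le C_E^2e_k^2$ by (12). □

**Theorem 5.** *Assume (11). Algorithm 3 is optimal up to the rate*

$$s_0=\frac{c_1}{9\,\phi\sqrt\kappa}.$$

*Moreover, $k(\varepsilon)\le C\sqrt\kappa\,\lceil\log_2(e_0/\varepsilon)\rceil$, where $C$ depends only on $\theta$, $\Lambda$ and the structural constants.*

**Remark 3.** For fixed $\theta$, $\Lambda$ and structural constants, this is the accelerated iteration count sought in [1]. If $\theta$ is decreased with $\kappa$ to keep $s_0$ fixed, the constant $C$ grows. We do not claim a sharp dependence on $\kappa$ for the constants in (8) and (9).

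*Proof.* Lemma 8 gives $1+\sigma^2\le9C_E^2\sqrt\kappa$. Apply Theorems 2 and 1. □

## 6 Lower bounds

Let $X=H_0^1(0,1)$, $\|v\|=\|v'\|_{L^2}$ and $f(v)=\frac12\|v\|^2-\int_0^1Fv$. The mesh $\mathcal T_0$ has two equal intervals, and **REF** bisects the marked intervals. We use continuous elements of degree $p\in\{1,2\}$ and the indicators

$$\eta_{\mathcal T}(v,T)=h_T\|F+v''\|_{L^2(T)},$$

where $h_T$ is the length of $T$.

The structural constants are absolute. We have $C_{\rm cl}=1$, $C_f=2$ and $q_{\rm red}=1/4$, and the inverse inequality for quadratics gives $C_{\rm stab}=\sqrt{12}$. For (H3), subtract from the error its affine interpolant on each refined element (on every element, for the first inequality). Galerkin orthogonality, integration by parts and Poincaré's inequality then give $C_{\rm rel}=1$.

**Theorem 6.** *Use Dörfler marking with any $\theta\in(0,1]$, and never wait. In each of the following cases,*

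$$(\#\mathcal T_k)^s\,\|x^*-x_k\|\to\infty\qquad\text{for every }s>50\,\omega/\theta.\tag{15}$$

*(a) Let $F=1$, $x_0=0$ and $\kappa\ge4$. There is an inner product in which $f$ has condition number $\kappa$ and for which (15) holds with $\omega=1/\kappa$ for GM ($\nu=0$) and with $\omega=\kappa^{-1/2}$ for AGM. All rates $s\le1$ are achievable if $p=1$, and all rates are achievable if $p=2$.*

*(b) Let $F(t)=t$, $p=2$ and $0<\omega\le1/2$. There are an initial value and a solver, contracting the norm by $1-\omega$ and the energy by $(1-\omega)^2$, for which (15) holds although every step passes the test (1) with $\lambda=1$. All rates $s\le2$ are achievable.*

**Remark 4.** By (a), the limits for GM and AGM in Theorems 4 and 5 are sharp up to a constant factor. The solver in (b) is artificial, but it meets the contraction hypothesis of [5, 8]. So the smallness of $\lambda$ cannot be removed from those results while keeping a threshold on $\theta$ that is independent of the solver.

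*Proof.* We show in each case that $\|x^*-x_k\|\ge c(1-\omega)^k$ with $c>0$. We also show that $\eta_k(\{T\})^2$ is a strictly increasing function of $h_T$ that changes by at most a factor $32$ when $h_T$ is halved.

These facts imply (15). A greedy set contains a short interval only if it contains all longer ones. By induction, each mesh has at most two lengths, with ratio two. The bulk criterion then forces $\#\mathcal M_k\ge\theta\,\#\mathcal T_k/32$, so

$$\#\mathcal T_k\ge(1+\theta/32)^k.$$

Now (15) follows from $\ln(1+\theta/32)\ge\theta/33$ and $-\ln(1-\omega)\le3\omega/2$.

(a) Let $R$ be the $\|\cdot\|$-orthogonal projector onto $X_0$, and define

$$|v|^2:=\|v\|^2+(\kappa-1)\|Rv\|^2.$$

Then $\mu=1/\kappa$ and $L=1$. Testing with functions in $X_0$ gives $RP_k\nabla f(y)=\kappa^{-1}R(y-x^*)$. Hence $R(x^*-x_k)=\zeta_kRx^*$ with scalars $\zeta_k$, and $Rx^*\ne0$.

For GM, $\zeta_k=(1-\omega)^k$. For AGM,

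$$\zeta_k=2(1-\omega)\zeta_{k-1}-(1-\omega)^2\zeta_{k-2},\qquad\zeta_{-1}=\zeta_0=1,$$

so $\zeta_k=(1+k\omega)(1-\omega)^k$. This proves the lower bound on the error.

If $p=1$, the squared indicators equal $h_T^3$ for every discrete function, and uniform meshes achieve the rate $1$. If $p=2$, then $x^*\in X_0$ and $\alpha(s)=0$ for all $s$. In that case $\nabla f(y)=\kappa^{-1}(y-x^*)$ for $y\in X_0$. Thus $x^*-x_k=\zeta_kx^*$, and the squared indicators equal $\zeta_k^2h_T^3$.

(b) Let $\varphi_T$ be the quadratic bubble on $T$ with $\|\varphi_T\|=1$, so that $h_T^2\|\varphi_T''\|_{L^2(T)}^2=12$. Testing the discrete equation with $\varphi_T$ shows that $F+(x_k^*)''=t-m_T$ on $T$, where $m_T$ is the midpoint. Hence $\eta_k^*(\{T\})^2=h_T^5/12$, and uniform meshes achieve the rate $2$.

The function $u_k:=(\#\mathcal T_k)^{-1/2}\sum_{T\in\mathcal T_k}\varphi_T$ has norm one. Define

$$x_k:=x_k^*+\zeta_ku_k,\qquad\zeta_0:=1,\qquad\zeta_k:=(1-\omega)\|x_{k-1}-x_k^*\|.$$

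This solver has the stated contraction factors. Galerkin orthogonality gives $\zeta_k\ge(1-\omega)\zeta_{k-1}$ and $\|x^*-x_k\|\ge\zeta_k\ge(1-\omega)^k$. Since constants are orthogonal to $t-m_T$ on $T$,

$$\eta_k(\{T\})^2=\frac{h_T^5}{12}+\frac{12\,\zeta_k^2}{\#\mathcal T_k},$$

which has the required dependence on $h_T$. Finally,

$$\|x_k-x_{k-1}\|\le\zeta_k+\frac{\zeta_k}{1-\omega}\le3\zeta_k\le\eta_k,$$

so every step passes (1) with $\lambda=1$. □
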